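# A short convergence proof for the Newton–Jarratt-like methods of order 2q + 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Sharma and Kumar that their $(q+1)$-step Newton–Jarratt method converges locally with order $2q+1$ to a zero of a smooth system at which the Jacobian is nonsingular. All steps after the predictor are written in one form, and the identity $(I+X)(I-X)=I-X^2$ shows that each of them gains two orders. The inverse Jacobian is never expanded, and the third- and fifth-order methods need no separate analysis. Three derivatives, or a Lipschitz second derivative, are enough, and one ball of convergence serves for all $q$. For four times differentiable functions, the same argument gives the error equation. Examples show that the order cannot be raised in general and that two continuous derivatives do not suffice.

**Keywords** Systems of nonlinear equations · Newton–Jarratt methods · Frozen inverse operator · Order of convergence

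**Mathematics Subject Classification** 65H10 · 41A25 · 49M15

## 1 Introduction

A zero $t^*$ of a nonlinear function $F:\Omega\subset\mathbb R^m\to\mathbb R^m$ must usually be found by iteration. The standard choice is Newton's method

$$t_{k+1}=t_k-F'(t_k)^{-1}F(t_k),\qquad k=0,1,2,\dots, \tag{1}$$

which converges quadratically when $F$ is smooth, $F'(t^*)$ is nonsingular and $t_0$ is near $t^*$ (Ortega and Rheinboldt 1970). Since factorizing the Jacobian is expensive, many methods of higher order reuse a factorization over several steps; see, for example, Traub (1964), Shamanskii (1967), Montazeri et al. (2012) and Sharma and Arora (2014). Additional steps that raise the order by two were also studied by Cordero et al. (2012) and Xiao and Yin (2016).

Sharma and Kumar (2022) introduced a family that uses $q$ values of $F$, two Jacobians and one factorization per iteration. Their main result (Theorem 3 of that paper) states that it has local order $2q+1$ when $F$ is sufficiently differentiable and $F'(t^*)$ is nonsingular. The proof expands $F$ to degree five and the inverse Jacobian to degree four. It then derives separate error equations for $q=1$ and $q=2$, followed by a recursion for the later steps.

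Subsequent work has sought to reduce the smoothness required. The orders of related Jarratt-type methods have been obtained from assumptions on at most three derivatives (George et al. 2024; Bate et al. 2025; Erappa et al. 2025). The scheme of order $2q+1$ is revisited in Axioms (2025), where convergence, a radius and error estimates are derived from conditions on the operators that occur in the method. These descriptions rest on the abstracts of the four papers. The only earlier proof of the order $2q+1$ for this family that we know is the original one.

Our aim is to prove the theorem without computing error equations. Near $t^*$, the Jacobian is an affine function up to a quadratic remainder. As a result, each step after the predictor multiplies the error by a matrix of the form $I-(I+X)(I-X)$, up to a quadratic remainder, where $X=O(\|t_k-t^*\|)$. One estimate, used $q$ times, then gives the order.

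The tools are classical. Writing $F$ as an averaged Jacobian applied to the error, and bounding the contraction of each inner step, is the usual treatment of Newton's and Shamanskii's methods (Ortega and Rheinboldt 1970; Kelley 1995). Squaring the defect of an approximate inverse is the idea of Schulz (1933). The contribution here is to reduce the whole family, including its third-order step, to one use of these ideas.

Section 2 fixes the definitions and the smoothness condition. Section 3 puts the two basic methods in a common form, and Sect. 4 proves the theorem. The error equation, which that proof does not need, is derived in Sect. 5. Section 6 contains two examples on sharpness, and Sect. 7 concludes.

## 2 Basic definitions

We fix a norm on $\mathbb R^m$, use the induced norms for linear and multilinear maps, and write $\epsilon_k=t_k-t^*$. If $A$ is a $p$-linear map, then $Ah^p$ is the vector $A(h,\dots,h)$ and $Ah^{p-1}$ is the matrix of $v\mapsto A(h,\dots,h,v)$. The symbol $O(\rho^j)$ stands for a quantity whose norm is at most a constant times $\rho^j$.

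### 2.1 Order of convergence

As in Sharma and Kumar (2022), a sequence $t_k\to t^*$ is said to have order $p>1$ if, for some constant $M$,

$$\|\epsilon_{k+1}\|\le M\|\epsilon_k\|^p\quad\text{for all large }k.$$

### 2.2 Error equation

An error equation is a relation $\epsilon_{k+1}=L\epsilon_k^p+O(\|\epsilon_k\|^{p+1})$ in which $L$ is $p$-linear.

### 2.3 Smoothness condition

Besides continuity of $F'$, the convergence proof uses only that $F''(t^*)$ exists and that

$$F'(x)=F'(t^*)+F''(t^*)(x-t^*)+O(\|x-t^*\|^2)\quad\text{as }x\to t^*. \tag{2}$$

By Taylor's theorem applied to $F'$, this holds if $F$ is three times differentiable at $t^*$, and also if $F''$ is Lipschitz near $t^*$. In particular, it holds for the sufficiently differentiable functions of Sharma and Kumar (2022).

## 3 Reformulation of basic methods

Each iteration starts from the Jarratt predictor and the associated matrix

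$$w_k=t_k-\tfrac23F'(t_k)^{-1}F(t_k),\qquad Q_k=F'(t_k)^{-1}F'(w_k). \tag{3}$$

We express the remaining steps through

$$D_k=\tfrac32(I-Q_k).$$

### 3.1 Third-order scheme

The second step of Sharma and Kumar is $w_k^{(1)}=w_k-\frac1{12}(13I-9Q_k)F'(t_k)^{-1}F(t_k)$. Since $\frac23I+\frac1{12}(13I-9Q_k)=I+\frac12D_k$, it reads

$$w_k^{(1)}=t_k-\left(I+\tfrac12D_k\right)F'(t_k)^{-1}F(t_k). \tag{4}$$

This is Chebyshev's method with the second derivative replaced by a difference of Jacobians, a device used, for instance, by Hernández (2000).

### 3.2 Fifth-order scheme

The third step has the weight $\frac12(5I-3Q_k)=I+D_k$, so it reads

$$w_k^{(2)}=w_k^{(1)}-(I+D_k)F'(t_k)^{-1}F(w_k^{(1)}).$$

Both steps therefore have the form

$$y\longmapsto y^+=y-(I+cD_k)F'(t_k)^{-1}F(y), \tag{5}$$

with $c=\frac12$ and $c=1$, respectively.

## 4 Generalized method

The general method, scheme (23) of Sharma and Kumar (2022), repeats the last step. In the present notation, it consists of (3) followed by

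$$
\begin{aligned}
w_k^{(1)}&=t_k-\left(I+\tfrac12D_k\right)F'(t_k)^{-1}F(t_k),\\
w_k^{(j)}&=w_k^{(j-1)}-(I+D_k)F'(t_k)^{-1}F(w_k^{(j-1)}),\qquad j=2,\dots,q,\\
t_{k+1}&=w_k^{(q)}.
\end{aligned}\tag{6}
$$

**Theorem 1** *Let $F:\Omega\subset\mathbb R^m\to\mathbb R^m$ be continuously differentiable on an open set containing a zero $t^*$. Assume that $F'(t^*)$ is nonsingular and that (2) holds. Then there are constants $r,C>0$ such that, for every $q\ge1$ and every $t_0$ with $\|t_0-t^*\|\le r$, method (6) is well defined, converges to $t^*$, and satisfies*

$$\|\epsilon_{k+1}\|\le C^q\|\epsilon_k\|^{2q+1},\qquad k=0,1,2,\dots$$

*In particular, it has order $2q+1$.*

**Proof** Take $r\le\frac12$ so small that the ball $\|x-t^*\|\le r$ lies in $\Omega$, and that on this ball $F'(x)^{-1}$ exists and is bounded and (2) holds with a fixed constant. Consider one iteration, drop the index $k$, and suppose that $\rho=\|\epsilon\|\le r$. The constants in the $O$-terms below depend only on $F$ and $t^*$. Put

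$$G(x)=F'(t)^{-1}F(x),\qquad \Lambda=F'(t)^{-1}F''(t^*),\qquad E=\Lambda\epsilon .$$

Thus $\Lambda=O(1)$ is a bilinear map and $E=O(\rho)$ is a matrix. Subtracting (2) at $t$ from (2) at $x$ and multiplying by $F'(t)^{-1}$, we get

$$G'(x)=I-E+\Lambda(x-t^*)+O(\rho^2)\qquad\text{for }\|x-t^*\|\le\rho. \tag{7}$$

Integrate (7) along the segment from $t^*$ to a point $y$. Since $G(t^*)=0$ and the mean of $\Lambda(x-t^*)$ on this segment is $\frac12\Lambda(y-t^*)$, we obtain

$$G(y)=\left[I-cE+O(\rho^2)\right](y-t^*) \tag{8}$$

in each of the two cases

$$\text{(a)}\quad y=t,\ \ c=\tfrac12;\qquad\qquad\text{(b)}\quad\|y-t^*\|\le\rho^2,\ \ c=1.$$

By case (a), the predictor satisfies $w-t^*=\epsilon-\frac23G(t)=\frac13\epsilon+O(\rho^2)$. For $r$ small enough, (7) therefore applies at $x=w$ and gives $Q=G'(w)=I-\frac23E+O(\rho^2)$, that is,

$$D=E+O(\rho^2). \tag{9}$$

Inserting (8) and (9) in (5), we find in both cases

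$$y^+-t^*=\left[I-(I+cE)(I-cE)+O(\rho^2)\right](y-t^*)=\left[c^2E^2+O(\rho^2)\right](y-t^*).$$

As $E=O(\rho)$, there is a constant $C$ such that

$$\|y^+-t^*\|\le C\rho^2\|y-t^*\|. \tag{10}$$

Decrease $r$ so that $Cr\le1$. Then $\|y^+-t^*\|\le C\rho^3\le\rho^2$, so $y^+$ always falls under case (b). Hence (10) applies to all $q$ steps of (6), to the first by (a) and to the others by (b). This gives

$$\|\epsilon_{k+1}\|\le(C\rho^2)^q\rho=C^q\|\epsilon_k\|^{2q+1}.$$

Moreover, $\|\epsilon_{k+1}\|\le\rho^2\le\frac12\|\epsilon_k\|$, so the iterates stay in the ball and converge to $t^*$. ∎

The cases $q=1$ and $q=2$ are Theorems 1 and 2 of Sharma and Kumar (2022), and the general case is their Theorem 3. The proof does not use finite dimension. It holds unchanged in Banach spaces when $F'(t^*)$ has a bounded inverse.

## 5 Error equation of the generalized method

The original proof also produces the leading term of the error. We recover it by keeping one more term in (7). Let $A_j=\frac1{j!}F'(t^*)^{-1}F^{(j)}(t^*)$ for $j=2,3$.

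**Theorem 2** *In addition to the hypotheses of Theorem 1, let $F$ be four times differentiable in $\Omega$. Then, for each fixed $q\ge1$,*

$$\epsilon_{k+1}=2\left[4(A_2\epsilon_k)^2+2A_2(A_2\epsilon_k^2)-A_3\epsilon_k^2\right]^{q-1}(A_2\epsilon_k)^2\epsilon_k+O(\|\epsilon_k\|^{2q+2}). \tag{11}$$

**Proof** Keep the notation of the preceding proof, and introduce the matrices $S=\Lambda(E\epsilon)$ and $T=A_3\epsilon^2$, both $O(\rho^2)$. Since $F'(t)^{-1}F'(t^*)=I+O(\rho)$, we have $\Lambda=2A_2+O(\rho)$, and Taylor's theorem refines (7) to

$$G'(x)=I-E-3T+\Lambda(x-t^*)+3A_3(x-t^*)^2+O(\rho^3).$$

Integration gives

$$
\begin{aligned}
G(t)&=\left[I-\tfrac12E-2T+O(\rho^3)\right]\epsilon,\\
G(y)&=\left[I-E-3T+O(\rho^3)\right](y-t^*)\qquad\text{if }\|y-t^*\|\le C\rho^3.
\end{aligned}
$$

By (10), the second formula applies to every $w^{(j)}$ with $j\ge1$. The first gives $w-t^*=\frac13\epsilon+\frac13E\epsilon+O(\rho^3)$, whence

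$$Q=I-\tfrac23E+\tfrac13S-\tfrac83T+O(\rho^3),\qquad D=E-\tfrac12S+4T+O(\rho^3).$$

Substitution in (6) yields

$$
\begin{aligned}
w^{(1)}-t^*&=\tfrac14(E^2+S)\epsilon+O(\rho^4),\\
w^{(j)}-t^*&=\left[E^2+\tfrac12S-T+O(\rho^3)\right](w^{(j-1)}-t^*),\qquad j\ge2.
\end{aligned}
$$

By the symmetry of $\Lambda$, we have $S\epsilon=\Lambda(E\epsilon,\epsilon)=\Lambda(\epsilon,E\epsilon)=E^2\epsilon$. Therefore

$$w^{(q)}-t^*=\tfrac12\left[E^2+\tfrac12S-T\right]^{q-1}E^2\epsilon+O(\rho^{2q+2}).$$

Finally, $E^2=4(A_2\epsilon)^2+O(\rho^3)$ and $S=4A_2(A_2\epsilon^2)+O(\rho^3)$, which gives (11). ∎

In the abbreviated notation of Sharma and Kumar, the matrices $(A_2\epsilon_k)^2$ and $A_2(A_2\epsilon_k^2)$ are both written $A_2^2\epsilon_k^2$. With that convention, which is literal when $m=1$, the leading term of (11) is their expression $2(6A_2^2-A_3)^{q-1}A_2^2\epsilon_k^{2q+1}$.

## 6 Examples

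Two scalar equations with $t^*=0$ show the limits of Theorem 1.

**Example 1** Let $F(t)=t+t^2$. Here $A_2=1$ and $A_3=0$, so (11) becomes

$$\epsilon_{k+1}=2\cdot6^{q-1}\epsilon_k^{2q+1}+O(|\epsilon_k|^{2q+2}).$$

Thus the exponent $2q+1$ cannot be increased for any $q$.

**Example 2** Let $F(t)=t(1+|t|^{3/2})$, which is twice continuously differentiable but violates (2). Put $\tau=|t|^{3/2}$, so that $F'(t)=1+\frac52\tau$. As $t\to0$,

$$G(t)=\left(1-\tfrac32\tau+o(\tau)\right)t,\qquad G(y)=\left(1-\tfrac52\tau+o(\tau)\right)y\quad\text{for }y=o(t).$$

Hence $w=\frac13t+o(t)$ and $D=\delta\tau+o(\tau)$, where $\delta=\frac{15}4(1-3^{-3/2})=3.028\ldots$ The first step of (6) multiplies the error by $\frac12(3-\delta)\tau+o(\tau)$, and each later step multiplies it by $(\frac52-\delta)\tau+o(\tau)$. Neither coefficient is zero, so the order is exactly $\frac32q+1$, which is less than $2q+1$. Condition (2) therefore cannot be replaced by continuity of $F''$.

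## 7 Conclusions

The order $2q+1$ of the Sharma–Kumar family follows from the single estimate (10), which needs only continuity of $F'$, nonsingularity of $F'(t^*)$ and condition (2). The proof also explains the weights of the method. Up to quadratic terms, the normalized mean Jacobian between the zero and the current point is $I-\frac12E$ in the first step after the predictor and $I-E$ afterwards. The second Jacobian evaluation measures $E$, and the weights $I+\frac12D_k$ and $I+D_k$ invert these two matrices to first order. The resulting ball of convergence does not depend on $q$, and for four times differentiable functions one further Taylor term gives the error equation.
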